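# Learning Probabilities: A Short Proof of Convergence in Belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag, Rafiee Rad and Smets model an agent who ranks the distributions on a finite set by plausibility and revises the ranking by sampling. Their main theorem says that her beliefs converge almost surely to the true distribution. We prove it with one chain of inequalities and a count. The proof uses no law of large numbers, no entropy, no optimisation and no covering of the set of distributions, and it has no separate cases. It needs the plausibility map only to be bounded, and it gives an explicit exponential bound on the probability of error.

## 1 Introduction

The aim of this note is a simple proof of the convergence theorem of Baltag, Rafiee Rad and Smets [1, Theorem 2], whose framework is developed further in [2]. Think of an agent drawing marbles, with replacement, from an urn of unknown composition. She gives each candidate distribution a *plausibility*, and after each draw multiplies it by the probability that the candidate assigned to the colour drawn. She *believes* whatever holds for all sufficiently plausible candidates. The theorem says that, if the truth starts with positive plausibility, her beliefs almost surely close in on it.

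It is easy to see that the truth eventually overtakes any one false candidate. The difficulty is that it must overtake all distant candidates *at once*, and there may be uncountably many of them.

We deal with this by counting samples instead of candidates. Call a sample *misleading* if it leaves some distant rival at least as plausible as the truth. The same rival then works for every reordering of the sample. A comparison with this *one* rival shows that all the reorderings together are exponentially unlikely. Up to reordering there are only polynomially many samples of a given length, and the theorem follows. The two ingredients, the Bhattacharyya bound and the counting of types, are classical. The point of this note is that, combined in this way, they are all the theorem needs.

Section 2 fixes notation. Section 3 recalls the model and states the theorem and its consequences. Section 4 compares the argument with earlier ones. The complete proof is in the Appendix.

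## 2 Preliminaries and Notation

Let $O$ be a set of $n$ outcomes, $M_O$ the set of probability mass functions on $O$, and $d$ the Euclidean distance on $M_O$. Each $\nu\in M_O$ determines a product measure $\hat\nu$ on the set $\Omega=O^{\mathbb N}$ of *observation streams*. The first $m$ terms of a stream $\omega$ are denoted by $\omega^m$.

A *sample* is a word $x\in O^m$, identified with the event $\{\omega\mid\omega^m=x\}$. Thus
$$\hat\nu(x)=\nu(x_1)\cdots\nu(x_m).$$
Any condition on $\omega^m$ defines a finite union of such events, so no questions of measurability arise. We write $[x]\subseteq O^m$ for the set of reorderings of $x$, called its *type class*.

**Example 1.** For a coin, $O=\{H,T\}$ and $[HHT]=\{HHT,HTH,THH\}$. The $2^m$ samples of length $m$ fall into $m+1$ type classes, one for each number of Heads.

The only limit theorem we use is the easy half of the Borel–Cantelli lemma.

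**Proposition 1.** *If $\sum_m\hat\mu(E_m)<\infty$, then with $\hat\mu$-probability 1 only finitely many of the events $E_m$ occur.*

**Proof.** For every $K$, the probability that infinitely many occur is at most $\sum_{m\ge K}\hat\mu(E_m)$, and this tends to $0$. ∎

## 3 Convergence in Probabilistic Plausibility Frames

A *frame* is a pair $(M,\mathit{pla})$, where $M$ is an arbitrary subset of $M_O$ and $\mathit{pla}:M\to[0,\infty)$ is bounded. In [1] the map is defined and continuously differentiable on all of $M_O$. Since $M_O$ is compact, such a map is bounded, so every frame of [1] is covered.

**Definition 1 (Conditional plausibility and belief [1]).** For a sample $x$ and $\nu\in M$, put
$$\mathit{pla}(\nu\mid x)=\mathit{pla}(\nu)\,\hat\nu(x).$$
A set $P$ of distributions is *believed given $x$*, written $B(P\mid x)$, if there is some $\xi\in M$ with
$$\{\nu\in M\mid \mathit{pla}(\nu\mid x)\ge \mathit{pla}(\xi\mid x)\}\subseteq P.$$

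Let $\mathcal B_\epsilon(\mu)=\{\nu\in M\mid d(\mu,\nu)<\epsilon\}$. Statement (1) below is the theorem of [1], and (2) is the bound that our proof supplies along the way.

**Theorem 1.** *Let $(M,\mathit{pla})$ be a frame, and let the true distribution $\mu\in M$ satisfy $\mathit{pla}(\mu)\neq0$. Then for every $\epsilon>0$,*
$$\hat\mu\big(\{\omega\mid \exists K\ \forall m\ge K:\ B(\mathcal B_\epsilon(\mu)\mid\omega^m)\}\big)=1.\tag{1}$$
*Moreover, with $C=\sup_{\nu\in M}\mathit{pla}(\nu)/\mathit{pla}(\mu)$, we have for every $m\geq 1$*
$$\hat\mu\big(\{\omega\mid B(\mathcal B_\epsilon(\mu)\mid\omega^m)\text{ fails}\}\big)\le\sqrt C\,(m+1)^{n-1}e^{-m\epsilon^2/8}.\tag{2}$$

**Proof.** Given in the Appendix. ∎

**Example 1 (continued).** Suppose that the coin is fair, that $M=M_O$, and that plausibility is Shannon entropy. Then $C=1$. After $m$ tosses the agent believes $\mathcal B_\epsilon(\mu)$ with probability at least $1-(m+1)e^{-m\epsilon^2/8}$.

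The hypotheses of Theorem 1 remain in force for the rest of this section. The first corollary is from [1]. The second gives a speed of learning.

**Corollary 1.** *If $M$ is finite, then almost surely $B(\{\mu\}\mid\omega^m)$ holds for all large $m$.*

**Proof.** For small $\epsilon$ we have $\mathcal B_\epsilon(\mu)=\{\mu\}$. ∎

**Corollary 2.** *Let $\epsilon_m=\sqrt{8(n+1)\ln(m+1)/m}$. Almost surely, $B(\mathcal B_{\epsilon_m}(\mu)\mid\omega^m)$ holds for all large $m$.*

**Proof.** For $\epsilon=\epsilon_m$ the bound in (2) equals $\sqrt C\,(m+1)^{-2}$, so Proposition 1 applies. ∎

The argument in [1] works with an explicit set of streams, which the theorem itself does not mention. A stream is *$\mu$-normal* if its relative frequencies converge to $\mu$ and it contains no outcome of $\mu$-probability zero. Our proof of Theorem 1 does not use this notion, but the corresponding statement takes only a few more lines.

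**Proposition 2.** *If $\omega$ is $\mu$-normal and $\epsilon>0$, then $B(\mathcal B_\epsilon(\mu)\mid\omega^m)$ holds for all large $m$.*

**Proof.** Given in the Appendix. ∎

## 4 Conclusion and Comparison with Other Work

Convergence in belief rests on two facts: the agent ignores the order of her observations, and a single distant rival is exponentially unlikely to keep up with the truth. We compare this argument with three earlier routes.

The proof in [1] starts from the strong law of large numbers and maximises $\prod_o\nu(o)^{\mu(o)}$ by Lagrange multipliers. It then splits the rivals into those near the boundary of the simplex and the rest, with a compactness argument for each part. Zero plausibilities and zero probabilities are treated separately. None of these steps occurs in our proof.

In statistical terms, the theorem asserts the consistency of weighted maximum likelihood. This subject goes back to Wald [13] and, for finitely many outcomes, to Rao [10, 11]; see also Brøns and Keiding [5]. The shortest earlier proof we know is the standard one in that tradition. Let $f_m$ be the empirical distribution and $D$ the relative entropy. Rewriting log-likelihoods in terms of $D$ shows that any $\nu$ at least as plausible as $\mu$ satisfies
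$$D(f_m\|\nu)\le D(f_m\|\mu)+(\ln C)/m,$$
once the streams that leave the support of $\mu$ are discarded. The strong law, with the continuity of $D(\cdot\|\mu)$ on distributions carried by that support, sends the right side to zero. Pinsker's inequality and the triangle inequality finish the argument.

That proof is brief because it delegates its work to the strong law and to Pinsker's inequality. Ours is about as brief with everything proved, and it needs no logarithms, infinite values or empirical distributions. The saving matters because the strong law for relative frequencies is a *special case* of Theorem 1. Indeed, if $M=M_O$ and plausibility is constant, then $f_m$ is a most plausible distribution and so belongs to every believed set. The two earlier proofs assume this special case, while ours proves it along with the rest.

The third route is the source of our square roots. The quantity $\sum_o\sqrt{\mu(o)\nu(o)}$ is Bhattacharyya's coefficient [4]. Its use to bound the error of a test between two distributions is standard [9], as is Lemma 1 below. To handle many rivals, one usually sums this bound over a countable list of hypotheses, as in Barron and Cover [3], or over a bracketing cover, as in Wong and Shen [14]. We choose one actual rival for each type class, so nothing has to be approximated.

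Counting type classes is the basic device of the method of types [8, 6]. It also gives the familiar polynomial bound on Shtarkov's sum of maximised likelihoods [12]. The work closest to ours in mechanism is that of Grünwald and Mehta [7], who bound the risk of general estimators through a Shtarkov sum of tilted densities. For logarithmic loss and learning rate $1/2$, these densities are the normalised functions $\sqrt{\mu\nu}$. Our argument can be read as a direct finite-alphabet form of that mechanism, and we claim no novelty for exponential bounds of the kind (2).

## References

1. Baltag, A., Rafiee Rad, S., and Smets, S., "Learning Probabilities: Towards a Logic of Statistical Learning", *TARK 2019, EPTCS*, 297: 35–49, 2019. arXiv:1907.09472.
2. Baltag, A., Rafiee Rad, S., and Smets, S., "Tracking probabilistic truths: a logic for statistical learning", *Synthese*, 199: 9041–9087, 2021.
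3. Barron, A. R., and Cover, T. M., "Minimum complexity density estimation", *IEEE Transactions on Information Theory*, 37: 1034–1054, 1991.
4. Bhattacharyya, A., "On a measure of divergence between two statistical populations defined by their probability distributions", *Bulletin of the Calcutta Mathematical Society*, 35: 99–109, 1943.
5. Brøns, H., and Keiding, N., "Consistency of maximum likelihood estimators in the finite case", Preprint No. 5, Institute of Mathematical Statistics, University of Copenhagen, 1971.
6. Csiszár, I., "The method of types", *IEEE Transactions on Information Theory*, 44: 2505–2523, 1998.
7. Grünwald, P. D., and Mehta, N. A., "A Tight Excess Risk Bound via a Unified PAC-Bayesian–Rademacher–Shtarkov–MDL Complexity", arXiv:1710.07732, 2017.
8. Hoeffding, W., "Asymptotically optimal tests for multinomial distributions", *Annals of Mathematical Statistics*, 36: 369–401, 1965.
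9. Kailath, T., "The divergence and Bhattacharyya distance measures in signal selection", *IEEE Transactions on Communication Technology*, 15: 52–60, 1967.
10. Rao, C. R., "Maximum likelihood estimation for the multinomial distribution", *Sankhyā*, 18: 139–148, 1957.
11. Rao, C. R., *Linear Statistical Inference and Its Applications*, Wiley, 1965.
12. Shtarkov, Yu. M., "Universal sequential coding of single messages", *Problems of Information Transmission*, 23: 175–186, 1987.
13. Wald, A., "Note on the consistency of the maximum likelihood estimate", *Annals of Mathematical Statistics*, 20: 595–601, 1949.
14. Wong, W. H., and Shen, X., "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs", *Annals of Statistics*, 23: 339–362, 1995.

## Appendix

**Lemma 1.** *For all $\mu,\nu\in M_O$, we have $\sum_{o}\sqrt{\mu(o)\nu(o)}\le1-d(\mu,\nu)^2/8$.*

**Proof.** If $a,b\in[0,1]$, then $|a-b|=(\sqrt a+\sqrt b)\,|\sqrt a-\sqrt b|\le2|\sqrt a-\sqrt b|$. Hence
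$$d(\mu,\nu)^2\le4\sum_o\Big(\sqrt{\mu(o)}-\sqrt{\nu(o)}\Big)^2=8-8\sum_o\sqrt{\mu(o)\nu(o)}.\qquad∎$$

**Proof of Theorem 1.** Call a sample $x\in O^m$ *misleading* if it has a *rival*, that is, some $\nu\in M$ with $d(\mu,\nu)\ge\epsilon$ and $\mathit{pla}(\nu\mid x)\ge \mathit{pla}(\mu\mid x)$. If $x$ is not misleading, then $B(\mathcal B_\epsilon(\mu)\mid x)$ holds: take $\xi=\mu$ in Definition 1.

Let $x$ be misleading and fix one rival $\nu$, so that $\hat\mu(x)\le C\hat\nu(x)$. Reordering $x$ changes neither side. Every $y\in[x]$ therefore satisfies $\hat\mu(y)\le C\hat\nu(y)$, and hence $\hat\mu(y)\le\sqrt{C\hat\mu(y)\hat\nu(y)}$. Sum over $[x]$, and then enlarge the range of summation to $O^m$:
$$\hat\mu([x])\ \le\ \sqrt C\sum_{y\in O^m}\prod_{j=1}^m\sqrt{\mu(y_j)\nu(y_j)}\ =\ \sqrt C\,\Big(\sum_{o\in O}\sqrt{\mu(o)\nu(o)}\Big)^m\ \le\ \sqrt C\,e^{-m\epsilon^2/8}.$$
The last step uses Lemma 1 and $1-t\le e^{-t}$. The final bound depends on neither $x$ nor $\nu$.

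A type class in $O^m$ is determined by how often each of the first $n-1$ outcomes occurs, so there are at most $(m+1)^{n-1}$ classes. Adding over those that contain a misleading sample gives
$$\hat\mu(\{\omega\mid\omega^m\text{ is misleading}\})\le\sqrt C\,(m+1)^{n-1}e^{-m\epsilon^2/8}.$$
This proves (2). The right side is summable in $m$, so Proposition 1 gives (1). ∎

**Proof of Proposition 2.** Let $f_m(o)$ be the relative frequency of $o$ in $\omega^m$, let $S=\{o\mid\mu(o)>0\}$, and put $r_m=\max_{o\in S}f_m(o)/\mu(o)$. By normality, every $\omega_j$ lies in $S$ and $r_m\to1$.

Suppose that $\omega^m$ has a rival $\nu$. The inequality of arithmetic and geometric means and Lemma 1 give
$$C^{-1/(2m)}\le\Bigg(\prod_{j=1}^m\sqrt{\frac{\nu(\omega_j)}{\mu(\omega_j)}}\Bigg)^{1/m}\le\sum_{o\in S}f_m(o)\sqrt{\frac{\nu(o)}{\mu(o)}}\le r_m\sum_{o}\sqrt{\mu(o)\nu(o)}\le r_m\Big(1-\frac{\epsilon^2}{8}\Big).$$
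The two ends do not involve $\nu$, and they tend to $1$ and $1-\epsilon^2/8$ respectively. So $\omega^m$ is misleading for only finitely many $m$. ∎
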